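\documentclass[aps,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{{\rm Tr}}

\begin{document}
\title{When do random quantum features exist?\\
A purity threshold and a converse to Rudin's extension theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum kernels built from reduced density matrices (RDMs) become scalable once they are replaced with feature vectors.
For a function of the Hilbert--Schmidt distances between RDMs, this is done with the random quantum feature (RQF), a random Fourier feature of the Pauli expectation values.
The RQF rests on Bochner's theorem, which needs positive definiteness on a whole Euclidean space, whereas a quantum kernel has to be positive definite only on quantum states.
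This paper asks when the weaker property is enough, for continuous distance kernels that are positive definite on all states.
For one RDM of dimension $N$, with no channel applied before the partial trace, every such kernel has an RQF on the states of purity at most $\pi_0$ if and only if $\pi_0\le 1/(N-1)$.
For a family of RDMs, again with no channel, every such kernel has an RQF on all states if and only if the family is a single qubit.
With a channel, we give a kernel for which every RQF has worst-case error above $0.1$.
The threshold comes from a sharp converse to Rudin's extension theorem: positive definiteness of a continuous radial function on a convex body guarantees agreement with a globally positive definite radial function up to the diameter of the largest inscribed ball, and no further.
\end{abstract}
\maketitle

\section{Introduction}

The quantum kernel method \cite{havlicek,schuld} encodes data in quantum states and learns from the similarities between those states.
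Two difficulties have shaped its development.
Similarities in an exponentially large Hilbert space generalize poorly, which led to kernels defined on reduced density matrices (RDMs) \cite{huang}.
Also, the Gram matrix grows quadratically with the number of data, which led Nakaji, Tezuka, and Yamamoto \cite{nty} to replace those kernels with feature vectors.

One of the two classes in Ref.~\cite{nty} is the \emph{distance kernel}, a general function $f$ of the Hilbert--Schmidt distances between RDMs.
Its feature vector, the \emph{random quantum feature} (RQF), is the random Fourier feature \cite{rahimi} of the Pauli expectation values.
The frequencies are sampled from a distribution supplied by Bochner's theorem.
This works for the Gaussian and Laplace kernels, because they are positive definite on the whole Euclidean space of Hermitian matrices.

A kernel machine, however, only sees density matrices.
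Any $f$ that gives positive semidefinite Gram matrices on this compact convex set defines a legitimate kernel.
We therefore ask: \emph{does every legitimate distance kernel have an RQF?}
If so, tuning the frequency distribution, as suggested in Ref.~\cite{nty}, would lose nothing compared with tuning $f$.
There is a reason to expect this.
Rudin proved that a continuous radial function that is positive definite on a ball extends to a positive definite function on the whole space \cite{rudin70}.

Our main contribution is the exact range in which the answer is yes.
For an RDM of dimension $N$, an RQF is guaranteed up to purity $1/(N-1)$ and at no larger purity bound.
This range is the whole state space for one qubit, and for many qubits it is an exponentially small neighborhood of the maximally mixed state.
Beyond it, some legitimate kernel has an approximation error that no frequency distribution and no number of features can remove.
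Behind this result is a theorem on arbitrary convex bodies: applying Rudin's theorem to the largest inscribed ball is the best one can do.
In particular, Rudin's theorem characterizes the ball.
We also settle the question for every family of RDMs without a channel and for every single-qubit channel, and we exhibit a kernel with a constant error.

Section~\ref{sec:background} reviews the RQF and earlier extension theorems.
Section~\ref{sec:single} gives the threshold for one RDM, and Section~\ref{sec:several} treats several RDMs and channels.
Section~\ref{sec:discussion} discusses what remains open.
The proofs are in the appendices.

\section{Conventional RQF}
\label{sec:background}

\subsection{Preliminary}

Let $\Phi$ be a completely positive and trace-preserving (CPTP) map, and let $q_1,\dots,q_K$ be distinct nonempty sets of its output qubits.
For input states $\rho,\rho'$, we write $\rho^{(q_k)}=\Tr_{\neq q_k}\Phi(\rho)$ and $d^{\rm HS}_k=\frac12\|\rho^{(q_k)}-\rho'^{(q_k)}\|_2$.

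\begin{definition}
For weights $\alpha_k>0$ and $p\in\{1,2\}$, a distance kernel is
\begin{equation}
Q(\rho,\rho')=f\Big(\sum_{k=1}^K\alpha_k\,(d_k^{\rm HS})^p\Big).
\end{equation}
It is \emph{admissible} if $f$ is real and continuous, $f(0)=1$, and the Gram matrix of every finite set of input states is positive semidefinite.
\end{definition}

Reference~\cite{nty} defines the kernel with $p=1$ and uses the squared distance in its appendix, so we cover both.
They give the same class when $K=1$.
Let $c(\rho)$ be the vector of all Pauli expectation values of the $K$ RDMs.

\begin{definition}
The kernel $Q$ \emph{has an RQF} on a set of pairs of states if there is a probability distribution $P$ such that, on this set,
\begin{equation}
\label{eq:rqf}
Q(\rho,\rho')=\E_{\omega\sim P}\cos\big(\omega\cdot(c(\rho)-c(\rho'))\big).
\end{equation}
If no set is specified, we mean all pairs.
\end{definition}

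We do not require $P$ to be rotation invariant.
The inner product of finite feature vectors, made of $\cos(\omega_i\cdot c)$ and $\sin(\omega_i\cdot c)$, is the right-hand side of \eqref{eq:rqf} with the empirical distribution of the $\omega_i$.

\subsection{Issue regarding the domain of the kernel}

The vectors $c(\rho)$ fill a compact convex set $\Omega$.
We identify its affine hull with $\R^d$, so that $\Omega$ is a convex body.
A real even function $F$ is \emph{positive definite on $\Omega$} if $\sum_{i,j}a_ia_jF(x_i-x_j)\ge0$ for all finite families $x_i\in\Omega$ and $a_i\in\R$.
For a finite positive measure $\mu$, put
\begin{equation}
C_\mu(v)=\int\cos(\omega\cdot v)\,d\mu(\omega).
\end{equation}
An admissible kernel has the form $F(c(\rho)-c(\rho'))$ with $F$ positive definite on $\Omega$.
It has an RQF exactly when $F=C_P$ on the difference set $\Omega-\Omega$.

Asking only for arbitrarily good approximation does not change the problem.
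If $C_{P_i}\to F$ uniformly on $\Omega-\Omega$, which is a neighborhood of zero, then the $P_i$ are tight and any weak limit is exact.
Hence a kernel without an RQF has a positive error floor.

\subsection{Remark on earlier extension theorems}

Every continuous positive definite function on an interval extends to the line \cite{krein}.
This fails on cubes of higher dimension \cite{calderon,rudin63}, by an argument that imposes no radial symmetry.
For radial functions we have the following result, which we use below.

\medskip\noindent
\textbf{Rudin's theorem} \cite{rudin70}.
\emph{If a continuous radial function $F$ is positive definite on an open ball of radius $r$ in $\R^d$, then $F(v)=C_\mu(v)$ for $|v|<2r$, with a finite positive rotation-invariant measure $\mu$.}
\medskip

Later work extended it to measurable functions \cite{gneiting} and to certain product spaces \cite{porcu}, and applied it to Tur\'an's problem for the ball \cite{kolountzakis}.
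We are not aware of an earlier converse.
In quantum machine learning, Ref.~\cite{gilfuster} builds Fourier features for the Gaussian kernel on RDMs, for which the issue does not arise.

\section{RQF for a single RDM}
\label{sec:single}

\subsection{The purity threshold}

\begin{theorem}
\label{th:threshold}
Let $K=1$, let $\Phi$ be the identity, and let $N\ge2$ be the dimension of the RDM.
\begin{itemize}
\item[(a)] For $1/N\le\pi_0\le1$, every admissible kernel has an RQF on the pairs of RDMs of purity at most $\pi_0$ if and only if $\pi_0\le1/(N-1)$.
\item[(b)] For $0<\Delta\le1/\sqrt2$, every admissible kernel has an RQF on the pairs with $d^{\rm HS}\le\Delta$ if and only if $\Delta\le1/\sqrt{N(N-1)}$.
\end{itemize}
Above either threshold, there are an admissible $Q$ and $\epsilon_0>0$ such that
\begin{equation}
\sup\big|Q(\rho,\rho')-a\,C_P(c(\rho)-c(\rho'))-b\big|\ge\epsilon_0
\end{equation}
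for all $P$, all $a\ge0$, and all $b\in\R$, where the supremum is over the pairs in question.
\end{theorem}

The proof is in Appendix~\ref{app:threshold}.
The constants $a$ and $b$ show that rescaling or shifting the kernel does not help.
The states of purity at most $1/(N-1)$ form the Gurvits--Barnum ball, in which every state is separable across every bipartition \cite{gurvits}.
Thus any purity bound that admits entanglement across some cut is already beyond the guarantee.

\subsection{A converse to Rudin's theorem}

The threshold is a special case of the following fact.

\begin{theorem}
\label{th:converse}
Let $\Omega\subset\R^d$, $d\ge2$, be a convex body whose largest inscribed ball has radius $r$, and let $R>2r$.
There are $\epsilon_0>0$ and a continuous radial function $F$ on $\R^d$, with $F(0)=1$ and positive definite on $\Omega$, such that
\begin{equation}
\sup_{|v|\le R}|F(v)-C_\mu(v)-b|\ge\epsilon_0
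\end{equation}
for every finite positive measure $\mu$ and every $b\in\R$.
\end{theorem}

This theorem is also proved in Appendix~\ref{app:threshold}.
The idea is to put a large spectral weight on the spheres where $\cos(\varrho|\omega|)$ vanishes, with $\varrho>r$.
The Fourier transform of a nonzero distribution on $\Omega$ cannot vanish on all of them.
The weight therefore enforces positivity on $\Omega$, but it has no effect on a suitable test function on a slightly larger ball.
Dividing a Fourier transform by its spherical zeros is a device familiar from the Pompeiu problem \cite{brown}.

A convex body other than a ball has diameter greater than $2r$.
Taking $R$ to be the diameter, we obtain the following.

\begin{corollary}
A convex body $\Omega\subset\R^d$ is a ball if and only if every continuous radial function that is positive definite on $\Omega$ agrees on $\Omega-\Omega$ with a continuous radial positive definite function on $\R^d$.
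\end{corollary}

\section{RQF for several RDMs and with a CPTP map}
\label{sec:several}

\subsection{Several RDMs}

One may hope to avoid the obstruction by using only one-qubit RDMs, since each of them ranges over a ball.
The next theorem rules this out.

\begin{theorem}
\label{th:family}
Let $\Phi$ be the identity.
For any distinct nonempty subsystems $q_1,\dots,q_K$, which may overlap, any positive weights, and $p\in\{1,2\}$, every admissible kernel has an RQF if and only if $K=1$ and $q_1$ is one qubit.
\end{theorem}

We prove this in Appendix~\ref{app:family}, by two different arguments.
If some subsystem has two or more qubits, then $\Omega$ is not centrally symmetric, and the counterexample is a narrow Laplace kernel minus a constant.
The constant that can be subtracted is governed by the volume of $\Omega$, as is known in the theory of magnitude \cite{barcelo,leinster}.
If all subsystems are single qubits, the obstruction comes from pairs that are nearly antipodal on every Bloch ball.
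There we adapt the example $z_1+z_2$ of Ortega-Cerd\`a and Seip for Hankel forms on the polydisc \cite{ortega}.

\subsection{One RDM after a channel}

Theorem~\ref{th:converse} excludes all frequency distributions when $\Omega-\Omega$ contains a ball of radius greater than $2r$.
This never happens for a centrally symmetric body, so anisotropic frequencies need a separate argument in that case.

\begin{theorem}
\label{th:strict}
Let $\Omega\subset\R^d$, $d\ge2$, be a convex body.
Suppose that every continuous radial function that is positive definite on $\Omega$ equals some $C_\mu$ on $\Omega-\Omega$, with no symmetry required of $\mu$.
Then $\Omega$ is centrally symmetric.
If $\Omega$ is strictly convex, it is a ball.
\end{theorem}

The proof is in Appendix~\ref{app:strict}.
A channel from one qubit to one qubit maps the Bloch ball onto an ellipsoid, which is strictly convex in its affine hull.
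Hence every admissible kernel on its output has an RQF if and only if the nonzero axes of the ellipsoid are equal.
Depolarizing noise keeps the guarantee, while partial dephasing and partial amplitude damping destroy it.

\subsection{A kernel with a constant error}

The error floors above are obtained by compactness, and we have not estimated them.
With a suitable channel, an elementary example has a large one.

\begin{theorem}
\label{th:constant}
Let $K=2^n\ge32$.
Let $\Phi$ measure $n$ qubits in the computational basis and, on outcome $k$, output $K$ qubits with the $k$-th in $|1\rangle$ and the others in $|0\rangle$.
Take $q_k=\{k\}$, $\alpha_k=1/\sqrt2$, $p=1$, and $f(t)=1-t$.
Then $Q$ is admissible, and for every $P$ the two sides of \eqref{eq:rqf} differ by more than $0.1$ on some pair.
\end{theorem}

This kernel is the histogram intersection \cite{swain} of the two outcome distributions.
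See Appendix~\ref{app:constant} for the proof.

\section{Discussion}
\label{sec:discussion}

We asked whether positive definiteness on quantum states suffices for a distance kernel to have an RQF.
For one RDM without a channel, it suffices exactly up to purity $1/(N-1)$.
Among families of RDMs without a channel, only the single qubit has the guarantee on all states.

The kernels used in the experiments of Ref.~\cite{nty} are positive definite on the whole space and are not affected.
Our results concern the general claim, and they matter when $f$ is designed or learned, because some admissible kernels cannot be reached by tuning frequencies.
They do not exclude features of other kinds.
In particular, the Nystrom method uses only values of the kernel on actual states and needs no extension.

Two questions remain.
One is the size of the error floor in Theorem~\ref{th:threshold} as a function of $N$.
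The other is whether strict convexity can be dropped from Theorem~\ref{th:strict}.
Among centrally symmetric bodies whose boundary contains a segment, we have excluded anisotropic frequencies only for products of Bloch balls.

\appendix

\section{Two lemmas}
\label{app:lemmas}

We use $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$.
For a real even $H\in C_c^\infty(\R^d)$ and a real compactly supported distribution $g$, put
\begin{equation}
B_H(g)=(2\pi)^{-d}\int\hat H\,|\hat g|^2=\iint H(x-y)g(x)g(y).
\end{equation}
A \emph{witness} on a set $A$ is a continuous real even function $\nu$ with compact support in $A$ and $\hat\nu\ge0$.
Since $\int C_\mu\nu=\int\hat\nu\,d\mu\ge0$, we have
\begin{equation}
\label{eq:witness}
\int F\nu<0\quad\Longrightarrow\quad
\sup_A|F-C_\mu|\ge\frac{|\int F\nu|}{\|\nu\|_1}\quad\text{for all }\mu .
\end{equation}
If $\int\nu=0$, the same bound holds with $C_\mu+b$ in place of $C_\mu$.

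\begin{lemma}
\label{lem:compact}
Let $\mu_j$ be finite measures with $\mu_j\ge c(1+|\xi|)^{-m}d\xi$, where $c,m>0$ do not depend on $j$.
Suppose that infinitely many of the functions $C_{\mu_j}-H$ fail to be positive definite on $\Omega$.
Then, along a subsequence, there are real distributions $g_j$ and $g$ supported in $\Omega$ such that
\begin{equation}
\int|\hat g_j|^2d\mu_j=1,\qquad \hat g_j\to\hat g\ \text{pointwise},\qquad B_H(g)\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Failure of positive definiteness gives a real finitely supported measure $g_j$ on $\Omega$ with $B_H(g_j)>\int|\hat g_j|^2d\mu_j=1$.
The $g_j$ are bounded in the Sobolev space of order $-m/2$.
A subsequence converges weakly to some $g$ supported in $\Omega$.
Testing against $\chi(x)e^{-i\xi\cdot x}$, with a cutoff $\chi$ equal to one near $\Omega$, shows that $\hat g_j\to\hat g$ pointwise and locally boundedly.
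Moreover,
\begin{equation}
\int_{|\xi|>T}|\hat H||\hat g_j|^2\le c^{-1}\sup_{|\xi|>T}|\hat H(\xi)|(1+|\xi|)^m ,
\end{equation}
which tends to zero as $T\to\infty$, uniformly in $j$.
Hence $B_H(g_j)\to B_H(g)$.
\end{proof}

In the next lemma, $\|\cdot\|$ is a Euclidean norm or the restriction to a subspace of a sum of Euclidean norms on a direct sum.
These are the norms $(\sum_k\alpha_k(d_k^{\rm HS})^p)^{1/p}$ for $p=2$ and $p=1$.
Put $\phi(v)=e^{-\|v\|}/\int e^{-\|\cdot\|}$ and $\phi_j(v)=j^d\phi(jv)$.

\begin{lemma}
\label{lem:criterion}
Suppose that $H$ is a function of $\|v\|$ on $\Omega-\Omega$, and that $B_H(g)\le\Lambda\|g\|_2^2$ for all real $g\in L^2(\Omega)$, with $\Lambda\ge0$.
\begin{itemize}
\item[(i)] If $\Lambda<1$, then $\phi_j-H$ is positive definite on $\Omega$ for all large $j$.
\item[(ii)] If a witness $\nu$ on $\Omega-\Omega$ satisfies $\int H\nu>\Lambda\,\nu(0)$, then some continuous function of $\|v\|$, equal to one at zero, is positive definite on $\Omega$ and equals no $C_\mu$ on $\Omega-\Omega$.
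\end{itemize}
\end{lemma}

\begin{proof}
(i) On the direct sum, the Fourier transform of $e^{-\|v\|}$ is a product of Poisson kernels.
Restricting to a subspace integrates this product over the orthogonal complement.
Thus $\hat\phi(\xi)\ge c(1+|\xi|)^{-m}$ for some $c,m>0$.
The measures $\mu_j=(2\pi)^{-d}\hat\phi(\xi/j)d\xi$ obey the lower bound of Lemma~\ref{lem:compact}, and $C_{\mu_j}=\phi_j$.
If the claim failed, that lemma would give $g$ with $B_H(g)\ge1$.
Since $\hat\phi(\xi/j)\to1$, Fatou's lemma gives $g\in L^2(\Omega)$ and $\|g\|_2\le1$, a contradiction.

(ii) A nonzero witness has $\nu(0)>0$.
Rescale $\nu$ and $H$ so that $\nu(0)=1$ and $\Lambda<1<\int H\nu$.
Then $\int(\phi_j-H)\nu\to1-\int H\nu<0$.
For large $j$, apply (i) and \eqref{eq:witness}, and divide by $\phi_j(0)-H(0)>0$.
\end{proof}

\section{Proof of the theorems for a single RDM}
\label{app:threshold}

\subsection{Proof of Theorem~\ref{th:converse}}

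We use two standard results \cite[Theorems 7.3.1 and 4.3.3]{hormander}.
By the Paley--Wiener--Schwartz theorem, an entire function $U$ is the Fourier transform of a distribution supported in $\{|x|\le A\}$ if and only if, for some $C$ and $M$,
\begin{equation}
\label{eq:pws}
|U(\zeta)|\le C(1+|\zeta|)^Me^{A|{\rm Im}\,\zeta|}.
\end{equation}
By the theorem of supports, compactly supported distributions satisfy ${\rm conv\,supp}(w*u)={\rm conv\,supp}\,w+{\rm conv\,supp}\,u$.

Fix $\varrho$ with $r<\varrho<R/2$.
Let $w$ be the radial distribution with $\hat w(\zeta)=\cos(\varrho\sqrt{\zeta\cdot\zeta})$.
This function satisfies \eqref{eq:pws} with $A=\varrho$ and with no smaller $A$.
Hence ${\rm conv\,supp}\,w$ is the ball of radius $\varrho$.
The real zeros of $\hat w$ are the spheres $S_k$ of radius $\kappa_k=(k-\frac12)\pi/\varrho$, $k\ge1$.

\emph{Step 1: if a distribution $g$ is supported in $\Omega$ and $\hat g$ vanishes on every $S_k$, then $g=0$.}
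The quadric $\{\zeta\cdot\zeta=\kappa_k^2\}$ is a connected complex manifold, and $S_k$ is a totally real submanifold of maximal dimension in it.
So $\hat g$ vanishes on the quadric.
These disjoint quadrics make up the zero set of $\hat w$, which vanishes on them to first order.
Therefore $U=\hat g/\hat w$ is entire.

We check that $U$ satisfies a bound of the form \eqref{eq:pws}.
Put $z=\varrho\sqrt{\zeta\cdot\zeta}$.
If $z$ is at distance at least $1/2$ from the zeros of the cosine, then $|\cos z|$ is bounded below by a positive constant, and the bound follows from that for $\hat g$.
Otherwise $|z|\ge1$, and we apply the maximum principle to $s\mapsto U((1+s/z)\zeta)$ on $|s|\le1$.
For $|s|=1$ the denominator is $\cos(z+s)$, and $z+s$ is at distance at least $1/2$ from every zero.
The argument of $U$ has moved by
\begin{equation}
|\zeta|/|z|\le\varrho^{-1}+\sqrt2\,|{\rm Im}\,\zeta| ,
\end{equation}
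because $|\zeta|^2={\rm Re}(\zeta\cdot\zeta)+2|{\rm Im}\,\zeta|^2$.
So \eqref{eq:pws} holds with larger constants.

Thus $g=w*u$ for a compactly supported distribution $u$.
If $g\ne0$, the theorem of supports puts a ball of radius $\varrho>r$ inside the convex set $\Omega$, which is impossible.

\emph{Step 2: construction of $F$.}
Take a nonzero real radial $\chi\in C_c^\infty$, supported in $\{|x|\le R/2-\varrho\}$, with $\int\chi=0$.
Then $\nu=w*w*\chi*\chi$ is a nonzero smooth radial witness on $\{|v|\le R\}$.
It has $\int\nu=0$, and $\hat\nu$ vanishes on every $S_k$.

Let $\sigma=\sum_k2^{-k}\sigma_k$, where $\sigma_k$ is the uniform distribution on $S_k$.
Let $\mu_0=\eta(1+|\xi|)^{-d-1}d\xi$, with $\eta>0$ so small that $\int\hat\nu\,d\mu_0<\int\nu^2$.
The functions
\begin{equation}
F_j=C_{\mu_0+j\sigma}-\nu
\end{equation}
are continuous and radial, and for every $j$,
\begin{equation}
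\int F_j\nu=\int\hat\nu\,d\mu_0-\int\nu^2<0 .
\end{equation}

Suppose that infinitely many $F_j$ fail to be positive definite on $\Omega$.
Lemma~\ref{lem:compact}, with $H=\nu$, gives $g_j$ with $\int|\hat g_j|^2d\sigma\le1/j$ and a limit $g$ with $B_\nu(g)\ge1$.
By Fatou's lemma and continuity, $\hat g$ vanishes on every $S_k$.
Step 1 gives $g=0$, a contradiction.
So for large $j$, $F=F_j/F_j(0)$ is positive definite on $\Omega$, and \eqref{eq:witness} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:threshold}}

We identify $\Omega$ with the density matrices, centered at $I/N$, with the norm $\|\cdot\|_2$.
A traceless Hermitian matrix $X$ with smallest eigenvalue $-\lambda$ has $\|X\|_2^2\ge\lambda^2N/(N-1)$, with equality when its other eigenvalues coincide.
So the largest inscribed ball $\mathcal B$ centered at $I/N$ has radius $r=1/\sqrt{N(N-1)}$.
Averaging over unitary conjugations moves any inscribed ball to this center, so $r$ is the inradius.
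Since $\Tr\rho^2=1/N+\|\rho-I/N\|_2^2$, the ball $\mathcal B$ is the set of states of purity at most $1/(N-1)$.

By Rudin's theorem and continuity, every admissible kernel has an RQF on the pairs with $\|\rho-\rho'\|_2\le2r$.
This proves both ``if'' statements.

Either threshold can be exceeded only when $N\ge3$, and then $1/\sqrt N>r$.
A traceless Hermitian $X$ with $\|X\|_2\le2/\sqrt N$ has $\|X\|_1\le2$, so it is a difference of two states.
In (b), the differences of the allowed pairs therefore cover the ball of radius $R=\min(2\Delta,2/\sqrt N)>2r$.
In (a), the allowed states include $(1-t)\mathcal B+t\Omega$ for small $t>0$.
Their differences cover the ball of radius $R=2(1-t)r+2t/\sqrt N>2r$.
In both cases Theorem~\ref{th:converse} gives the required kernel. \qed

\section{Proof of Theorem~\ref{th:family}}
\label{app:family}

One qubit is covered by Theorem~\ref{th:threshold}.
In the two remaining cases we verify the hypothesis of Lemma~\ref{lem:criterion}(ii).

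\subsection{Some subsystem has two or more qubits}
\label{app:asym}

In this case $\Omega$ projects onto a state space of dimension $N\ge4$.
A center of symmetry of that state space would be unitarily invariant, hence equal to $I/N$.
But $2I/N-\rho$ is not positive for pure $\rho$.
So $\Omega$ is not centrally symmetric.

The rest applies to any convex body without a center of symmetry.
Let $\Omega'=\frac12(\Omega-\Omega)$.
The Brunn--Minkowski inequality gives ${\rm vol}\,\Omega'\ge{\rm vol}\,\Omega$, with equality only if $-\Omega$ is a translate of $\Omega$ \cite{schneider}.
Hence the inequality is strict.
Take $H=1$ on $\Omega-\Omega$.
Then $B_H(g)=(\int g)^2$, so we may take $\Lambda={\rm vol}\,\Omega$.
The witness $\nu=1_{\Omega'}*1_{\Omega'}$ has $\int H\nu/\nu(0)={\rm vol}\,\Omega'>\Lambda$.

\subsection{All subsystems are single qubits and $K\ge2$}

After rescaling, $\Omega$ is a product of $K$ balls of diameter one in $\R^3$, centered at zero, and $\|v\|^p=\sum_k\beta_k|v_k|^p$ with $\beta_k>0$.
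On $\R^K$ we write $\Sigma(u)=\sum_ku_k$, $\partial=\partial_1\cdots\partial_K$, and $D=(-1)^K\partial^2$.
The symbol of $D$ is $\prod_k\kappa_k^2$.

\emph{Step 1: a strict inequality on the orthant.}
The functions
\begin{equation}
g_1=2^{K/2}e^{-\Sigma},\qquad g_2=K^{-1/2}(K-2\Sigma)\,g_1
\end{equation}
are orthonormal in $L^2(\R_+^K)$.
The operator $\Gamma$ with kernel $g_1(u)g_2(u')+g_2(u)g_1(u')$ satisfies $\langle g_1,\Gamma g_2\rangle=\|\Gamma\|=1$.
Its kernel equals $\psi(\Sigma(u+u'))$, where $\psi(s)=2^{K+1}K^{-1/2}(K-s)e^{-s}$.
The ratio
\begin{equation}
\frac{\hat g_2(\kappa)}{\hat g_1(\kappa)}=K^{-1/2}\sum_{k=1}^K\frac{i\kappa_k-1}{i\kappa_k+1}
\end{equation}
has nonconstant modulus because $K\ge2$.
The Cauchy--Schwarz inequality for $|\hat g_1|$ and $|\hat g_2|$ is therefore strict, and
\begin{equation}
\label{eq:strict}
\langle g_1,\Gamma g_2\rangle>\|\Gamma\|\,(2\pi)^{-K}\int|\hat g_1\hat g_2| .
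\end{equation}

Both sides are continuous in $g_1,g_2\in L^2$ and in $\Gamma$.
We may thus truncate $\psi$ to a function in $C_c^\infty(\R)$, changing $\Gamma$ by a small Hilbert--Schmidt operator.
We may also replace $g_i$ by $\partial a_i$ with real $a_i\in C_c^\infty((0,\infty)^K)$, since test functions of mean zero are dense in $L^2(\R_+)$.
With $\gamma=(-1)^Ka_1*a_2$, \eqref{eq:strict} becomes
\begin{equation}
\int\psi(\Sigma(u))\,D\gamma(u)\,du>\|\Gamma\|\,(2\pi)^{-K}\int|\hat\gamma|\prod_k\kappa_k^2\,d\kappa .
\end{equation}

We next replace $|\hat\gamma|$ by a band-limited majorant.
Let $\varphi\ge0$ be an even Schwartz function with integral one and compactly supported Fourier transform.
Put $\varphi_T(\kappa)=T^K\varphi(T\kappa)$ and $G(\kappa)=(1+|\kappa|)^{-4K}$.
Then $G*\varphi$ is comparable to $G$, and $(|\hat\gamma|*\varphi_T-|\hat\gamma|)/G\to0$ uniformly as $T\to\infty$.
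Define $a$ by $\hat a=|\hat\gamma|*\varphi_T+\epsilon\,G*\varphi$, with $\epsilon$ small and then $T$ large.
This $a$ is real, even, and compactly supported, $\hat a=O(G)$, and
\begin{equation}
\label{eq:majorant}
\hat a\ge|\hat\gamma|,\qquad \int\psi(\Sigma(u))\,D\gamma(u)\,du>\|\Gamma\|\,Da(0).
\end{equation}

\emph{Step 2: from balls to a cube.}
For a function $J$ on $\R^K$ that is even in each variable, let $J^\uparrow$ be the function on $\R^{3K}$ with Fourier transform $\hat J(|\xi_1|,\dots,|\xi_K|)$.
If this transform is integrable, radial Fourier inversion gives
\begin{equation}
\label{eq:lift}
J^\uparrow(v)=\frac{(-2\pi)^{-K}}{t_1\cdots t_K}\,\partial J(t),\qquad t_k=|v_k|>0 .
\end{equation}
For $J\in C_c^\infty$, let $\Lambda_J$ be the norm of the operator with kernel $J(t-t')$ on $L^2([-\frac12,\frac12]^K)$.
We claim that
\begin{equation}
\label{eq:cube}
B_{J^\uparrow}(g)\le\Lambda_J\|g\|_2^2\qquad\text{for } g\in L^2(\Omega).
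\end{equation}
It suffices to treat smooth $g$ supported in $\Omega$.
For unit vectors $\theta_k\in\R^3$, the function $U_\theta(\kappa)=\kappa_1\cdots\kappa_K\,\hat g(\kappa_1\theta_1,\dots,\kappa_K\theta_K)$ is the Fourier transform of a smooth function supported in the cube.
So $\int\hat J|U_\theta|^2\le\Lambda_J\int|U_\theta|^2$.
Averaging over the $\theta_k$ gives \eqref{eq:cube} in polar coordinates.

\emph{Step 3: the function $H$.}
For large $\lambda$, put $\tau_k=\lambda p\beta_k$ and $Z=\prod_k\tau_k$.
Products and quotients with $\tau$ are taken coordinatewise.
On $[0,1]^K$, define
\begin{equation}
J(t)=(-1)^KZ^2\int_{0\le y\le t}y_1\cdots y_K\,\psi^{(K)}\Big(\lambda\sum_k\beta_k(1-y_k^p)\Big)\,dy .
\end{equation}
This vanishes unless every $t_k\ge1-O(1/\lambda)$.
Extend it smoothly past the corner $\mathbf 1=(1,\dots,1)$, with support in $(\frac12,\frac32)^K$, and then evenly in each variable.
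By \eqref{eq:lift}, $H=J^\uparrow$ is smooth and compactly supported, and it is a function of $\|v\|$ on $\Omega-\Omega$.

Put $J_\lambda(u)=Z^{-1}J(\mathbf 1-u/\tau)$ for $0\le u\le\tau$, and $J_\lambda=0$ on the rest of $\R_+^K$.
The supports of the $J_\lambda$ lie in a fixed bounded set.
The substitution $y=\mathbf 1-u'/\tau$ shows that, uniformly as $\lambda\to\infty$,
\begin{equation}
J_\lambda(u)\to(-1)^K\int_{u'\ge u}\psi^{(K)}(\Sigma(u'))\,du'=\psi(\Sigma(u)).
\end{equation}
The kernel $J(t-t')$ couples only small neighborhoods of opposite corners of the cube.
Each such block is unitarily equivalent to the operator with kernel $J_\lambda(u+u')$.
Hence $\Lambda_J\to\|\Gamma\|$.

\emph{Step 4: the witness.}
Put
\begin{equation}
W(t)=a(\tau t)+\tfrac12\gamma(\tau(\mathbf 1-t))+\tfrac12\gamma(\tau(\mathbf 1+t)).
\end{equation}
For large $\lambda$ it is supported in $[-1,1]^K$, and
\begin{equation}
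Z\,\hat W(\kappa)=\hat a(\kappa/\tau)+{\rm Re}\big(e^{i\Sigma(\kappa)}\hat\gamma(\kappa/\tau)\big)\ge0 .
\end{equation}
Let $\overline W$ be the average of $W$ over sign changes of the coordinates.
By \eqref{eq:lift}, $\nu=\overline W^{\uparrow}$ is a witness on $\Omega-\Omega$.
Polar coordinates and Parseval's identity give
\begin{equation}
\frac{\int H\nu}{\nu(0)}
=\frac{\int\hat J\,\hat W\prod_k\kappa_k^2}{\int\hat W\prod_k\kappa_k^2}
=\frac{\int J\,DW}{DW(0)}
=\frac{\int J_\lambda\,D\gamma}{Da(0)} .
\end{equation}
The last equality holds for large $\lambda$, because only the first term of $W$ is present near zero and only the other two meet the support of $J$.
By \eqref{eq:majorant}, the limit of this ratio exceeds $\|\Gamma\|=\lim\Lambda_J$.
With \eqref{eq:cube}, Lemma~\ref{lem:criterion}(ii) applies for large $\lambda$. \qed

\section{Proof of the theorems with a CPTP map}

\subsection{Proof of Theorem~\ref{th:strict}}
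\label{app:strict}

Central symmetry follows from Appendix~\ref{app:asym}.
We now assume that $\Omega=-\Omega$ is strictly convex.

\emph{Step 1: an odd and an even eigenfunction.}
Take $H(v)=a-b|v|^2$ on a neighborhood of $2\Omega$.
The operator with kernel $H(x-y)$ on $L^2(\Omega)$ preserves parity.
On odd functions, $B_H(g)=2b\,|\int xg|^2$.
Choose $b>0$ so that the largest eigenvalue there is one.
It has a nonzero linear eigenfunction $p_1$.

On even functions, $B_H(g)=a(\int g)^2-2b\int g\int|x|^2g$.
The largest eigenvalue is continuous in $a$, tends to zero as $a\to-\infty$, and tends to infinity as $a\to\infty$.
Choose $a$ so that it is one.
It has a nonzero eigenfunction $p_2=c_0+c_1|x|^2$.

Thus $B_H(g)\le\|g\|_2^2$ on $L^2(\Omega)$.
Also $H*(p_i1_\Omega)=p_i$ on a neighborhood of $\Omega$, since both sides are polynomials there.

\emph{Step 2: a limiting measure.}
By Lemma~\ref{lem:criterion}(i), there are $\theta_l\uparrow1$ and $j_l\to\infty$ such that $\phi_{j_l}-\theta_lH$ is positive definite on $\Omega$.
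By hypothesis this function equals $C_{\mu_l}$ on $2\Omega$, and we may take $\mu_l$ even.
Then $\int|\hat g|^2d\mu_l\le(1+\|H\|_1)\|g\|_2^2$ for all complex $g\in L^2(\Omega)$.
Applying this to modulations of one bump function shows that the $\mu_l$-masses of all unit balls are uniformly bounded.
A subsequence therefore converges, against Schwartz functions, to a positive measure $\mu$ with the same bound.

Put $\langle g,g'\rangle_\mu=\int\hat g\,\overline{\hat g'}\,d\mu$.
This form is bounded on $L^2$ of any fixed bounded set.
Indeed, $\hat g=(2\pi)^{-d}\hat g*\hat\chi$ for a fixed cutoff $\chi$, so $|\hat g|^2\le C\,|\hat g|^2*|\hat\chi|$, and $|\hat\chi|*\mu$ is bounded.
By approximation with test functions, real $g,g'\in L^2$ satisfy
\begin{equation}
\label{eq:form}
\langle g,g'\rangle_\mu=\int gg'-\int g\,(H*g')
\end{equation}
in two situations: when both are supported in one translate of $\Omega$, and when ${\rm supp}\,g-{\rm supp}\,g'$ lies in the interior of $2\Omega$.
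In particular, $p_11_\Omega$ and $p_21_\Omega$ have $\mu$-norm zero.

\emph{Step 3: the boundary form.}
Fix a vector $e$.
For small $t>0$, let $\Omega_t=\Omega+te$, $E_t^+=\Omega_t\setminus\Omega$, and $E_t^-=\Omega\setminus\Omega_t$.
The last two sets are disjoint and have volume $O(t)$.
For real polynomials $u,w$, define
\begin{equation}
b_t(u,w)=t^{-1}\langle u1_{E_t^+},\,w1_{E_t^-}\rangle_\mu .
\end{equation}
We have $\langle u1_{E_t^+},p_i1_\Omega\rangle_\mu=0$.
Split $\Omega$ into $E_t^-$ and $\Omega\cap\Omega_t$, and apply \eqref{eq:form} in $\Omega_t$ to the second part.
With Step 1, this gives
\begin{equation}
\label{eq:flux}
b_t(u,p_i)=t^{-1}\int_{E_t^+}u\,p_i+O(t).
\end{equation}

Next, for any real polynomial $h$ and $h^-(x)=h(-x)$, we claim that
\begin{equation}
\label{eq:commute}
b_t(hu,w)-b_t(u,h^-w)\to0\qquad(t\to0).
\end{equation}
Take a grid of closed cubes $I$ of side $\delta\le1$.
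Split $E_t^+$ into the sets $E_t^+\cap I$, and $E_t^-$ into the sets $E_t^-\cap(-I')$.
By strict convexity, points $x,y\in\Omega$ have $x-y$ on the boundary of $2\Omega$ only if $y=-x$.
So if $I\cap I'=\emptyset$, then \eqref{eq:form} applies for small $t$, and the pair contributes $O(t)$.
If $I$ meets $I'$, then $h$ on $I$ and $h^-$ on $-I'$ are within $O(\delta)$ of one constant.
By boundedness of the form and Cauchy--Schwarz, these pairs contribute to the difference in \eqref{eq:commute} at most
\begin{equation}
O(\delta)\,t^{-1}\sum_{I\cap I'\ne\emptyset}
{\rm vol}(E_t^+\cap I)^{1/2}\,{\rm vol}(E_t^-\cap(-I'))^{1/2}=O(\delta).
\end{equation}
Letting $t\to0$ and then $\delta\to0$ proves the claim.

\emph{Step 4: conclusion.}
Take $u=p_1p_2$.
Since $p_1$ is odd and $p_2$ is even, \eqref{eq:commute} gives $b_t(p_1u,p_2)+b_t(p_2u,p_1)\to0$.
By \eqref{eq:flux}, each of the two terms tends to
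\begin{equation}
\int_{\partial\Omega}(p_1p_2)^2\,\max(e\cdot\mathbf n,0)\,dS ,
\end{equation}
where $\mathbf n$ is the outer normal.
As $e$ is arbitrary, $p_1p_2=0$ on $\partial\Omega$.
The hyperplane $p_1=0$ passes through the interior of $\Omega$, so it meets $\partial\Omega$ in a nowhere dense subset.
Hence $c_0+c_1|x|^2$ vanishes on all of $\partial\Omega$, and $\Omega$ is a ball. \qed

\subsection{Proof of Theorem~\ref{th:constant}}
\label{app:constant}

Let $y,y'\in\R^K$ be the outcome distributions of $\rho,\rho'$.
Then $d_k^{\rm HS}=|y_k-y'_k|/\sqrt2$, and
\begin{equation}
Q=1-\tfrac12\|y-y'\|_1=\sum_k\min(y_k,y'_k)=\sum_k\int_0^1 1_{t<y_k}1_{t<y'_k}\,dt .
\end{equation}
So $Q$ is admissible.
Since $c(\rho)$ is affine in $y$, the right-hand side of \eqref{eq:rqf} is $C_{P'}(y-y')$ for a distribution $P'$ on $\R^K$.
Suppose that it is within $0.1$ of $Q$ on all pairs.

Let $e_k$ be the standard basis vectors, and put $v_i=\frac12(e_{2i}-e_{2i-1})$ for $i\le K/2$.
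Each $v_i$ is the difference of a pair with $Q=1/2$.
Each nonzero $v_i\pm v_j$ is the difference of a pair with $Q=0$.
For $S=\frac2K\sum_i\cos(\omega\cdot v_i)$, we get $\E S\ge0.4$ and
\begin{equation}
\E S^2=\frac{2}{K^2}\sum_{i,j}\big(C_{P'}(v_i-v_j)+C_{P'}(v_i+v_j)\big)\le\frac1K+0.1<0.16 .
\end{equation}
This contradicts $\E S^2\ge(\E S)^2$. \qed

\end{document}
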